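\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\blacksquare$\par\medskip}

\title{Geometric-Mean Incremental Stability Certificates of Homogeneous Networks: Completeness under Bounded Cancellation Ends at Subsystem Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work on incremental stability of homogeneous networks seeks subsystem Lyapunov functions among linear combinations of \emph{weighted geometric means of quadratic forms} and squared even-$p$ norms of the state difference. We ask whether this family is \emph{complete}: does it certify every system that has some homogeneous Lyapunov function of the state difference? We measure a combination by its cancellation $B$, the largest ratio between the sum of the absolute values of its terms and its value. Nonnegative coefficients correspond to $B=1$. For every fixed $B$, with no limit on the number of terms or factors, the family is complete if and only if the subsystem dimension $n$ is at most three. The positive half rests on a theorem of Kalton, Koldobsky, Yaskin and Yaskina. The negative half is our main result: for $n\ge4$, the certified contraction factor of some system exceeds the best one by a factor of at least $1+cB^{-11}$. Unbounded cancellation restores completeness, but a worst-case loss that is bounded independently of $n$ requires $B$ to grow exponentially with $n$. A single geometric mean has worst-case loss $(1-o(1))n$, asymptotically that of a quadratic form. When $n$ runs over the powers of four, the same holds for combinations with $B\le n^{1/13}$.
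\end{abstract}

\section{Introduction}

Incremental stability requires the trajectories of a system to approach one another \citep{angeli}. For a large network, it is usually verified by finding an incremental input-to-state stability ($\delta$-ISS) Lyapunov function for each subsystem and then checking a small-gain condition. The subsystem functions are drawn from a prescribed family. When the search fails, one needs to know whether a larger member of that family could succeed.

\citet{zaker} develop a data-driven scheme of this kind for networks that are homogeneous of degree one. Their candidates are linear combinations of degree-two functions of the difference $e=x-x'$. Besides quadratic forms, their Remark~4.1 proposes the functions $\|e\|_{2d}^2$ and the weighted geometric means $\prod_k(e^\top P_ke)^{a_k}$, and their Remark~6.3 recommends enlarging the basis after a failure. The coefficients cannot be enlarged for free, because a weighted sum of their absolute values multiplies the noise bound in the optimization program. This raises the question studied here: \emph{how much can these basis functions certify if their number is unlimited but the cancellation between them is bounded?}

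\medskip\noindent\textbf{State of the art.}
For switched linear systems, polyhedral functions, piecewise quadratic functions and homogeneous polynomials are complete, or universal, in every dimension \citep{molchanov,blanchini}. They cease to be so, already in the plane, once the degree and the number of pieces are bounded \citep{mbc,ahmadi,mcs}. \citet{mcs} also give a general density criterion for universality and exclude compact families of analytic functions. These obstructions do not cover a family that has arbitrarily many parameters and is complete in low dimension. Quadratic forms lose at most a factor $n$ in the degree-two contraction factor \citep{ando,bnt}.

The closest earlier work is in convex geometry. \citet{kkyy} prove that every norm on $\R^3$ is a limit of geometric means of Euclidean norms, and that some norm on $\R^4$ is not. Their obstruction is a sign condition on the Fourier transform of the \emph{logarithm} of the norm. It concerns one geometric mean and does not address sums, even with positive coefficients. We know of no earlier answer for sums, in either the geometric or the Lyapunov setting.

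\medskip\noindent\textbf{Original contribution.}
Let $\cG_n$ be the geometric means on $\R^n$, and $\cC_n(B)$ the combinations of all the above basis functions with cancellation at most $B$. The loss $\kappa$ of a family is the worst ratio between the contraction factor it certifies and the best one certified by any degree-two homogeneous function of $x-x'$. The family is complete exactly when $\kappa=1$. We prove the following, with absolute constants $c,C>0$.
\begin{enumerate}
\item $\kappa(\cC_n(B))\ge1+cB^{-11}$ for all $n\ge4$ and $B\ge1$ (Theorem~\ref{thm:four}). For $n\le3$, the result of \citet{kkyy} yields $\kappa(\cG_n)=1$ (Theorem~\ref{thm:three}). Hence no bounded amount of cancellation gains even one dimension.
\item $\kappa(\cC_n(B))\le1+\tau$ for $0<\tau\le1$ once $B\ge(Cn^2/\tau)^{n+2}$ (Theorem~\ref{thm:upper}), while $\kappa(\cC_n(B))\ge cn/\log(nB)$ for $n\ge4$ (Theorem~\ref{thm:high}).
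\item $\kappa(\cG_n)/n\to1$, and $\kappa(\cC_n(n^{1/13}))/n\to1$ along the powers of four (Theorem~\ref{thm:high}).
\end{enumerate}
The first lower bound is the main result. Its proof builds a norm with many small creases, placed tangent to the contact structure of $\Sph^3$ so that no hyperplane is nearly tangent to more than a few of them. Each crease is then bent at random, in a pattern that no basis function can follow.

\section{Problem Description}

\subsection{Notation and Preliminaries}

The Euclidean norm is $\|\cdot\|$, the $\ell_p$ norm is $\|\cdot\|_p$, and $\Sph^{n-1}$ is the Euclidean unit sphere. We put $Q_P(e):=e^\top Pe$ and write $\avg_D$ for the uniform average over $D$. The letters $c,C$ denote positive absolute constants that may change from line to line.

We use three standard inequalities. In the first two, $\epsilon_1,\dots,\epsilon_M$ are independent uniform signs.
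\begin{itemize}
\item[(P1)] If $\mathcal T\subset\R^M$ is bounded and each $\phi_j$ is $L$-Lipschitz, then $\E\sup_{t\in\mathcal T}\sum_j\epsilon_j\phi_j(t_j)\le L\,\E\sup_{t\in\mathcal T}\sum_j\epsilon_jt_j$ \citep[Ch.~4]{lt}.
\item[(P2)] Let $Z_1,\dots,Z_K$ be functions of the signs. If flipping $\epsilon_j$ changes $Z_k$ by at most $v_{kj}$, and $\sum_jv_{kj}^2\le v^2$ for all $k$, then $\E\max_kZ_k\le\max_k\E Z_k+v\sqrt{\log K}$ \citep[Secs.~2.5 and~6.1]{blm}.
\item[(P3)] Let $X_j$ be independent centered symmetric $n\times n$ random matrices of norm at most $L$, and let $v=\|\sum_j\E X_j^2\|$. Then $\E\lambda_{\max}(\sum_jX_j)\le\sqrt{2v\log n}+\frac13L\log n$ \citep[Thm.~6.6.1]{tropp}.
\end{itemize}

\subsection{Homogeneous Networks and Their Certificates}

A network consists of subsystems $x_i^+=f_i(x_i,w_i)$, $i=1,\dots,\mathcal M$, where $x_i\in\R^{n_i}$ and $w_i$ stacks the states of the subsystems that feed the $i$-th one. Each $f_i$ is continuous and homogeneous of degree one: $f_i(tx_i,tw_i)=tf_i(x_i,w_i)$ for $t>0$. We drop the index when discussing one subsystem. Let $\cH_n$ be the set of continuous functions on $\R^n$ that are positive off the origin and homogeneous of degree two.

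\begin{definition}
A function $S\in\cH_n$ is a \emph{certificate} for $f$ with constants $\underline\alpha,\overline\alpha,\gamma>0$ and $\rho\ge0$ if, for all arguments,
\begin{align}
&\underline\alpha\|e\|^2\le S(e)\le\overline\alpha\|e\|^2,\label{eq:bounds}\\
&S\big(f(x,w)-f(x',w')\big)\le\gamma S(x-x')+\rho\|w-w'\|^2.\label{eq:decay}
\end{align}
It is a \emph{$\delta$-ISS Lyapunov function} if $\gamma<1$.
\end{definition}

If the subsystems have certificates $S_i$ whose constants satisfy the small-gain condition
\begin{equation}\label{eq:sg}
\gamma_j+\sum_{i:\ j\text{ feeds }i}\rho_i/\underline\alpha_j<1\qquad\text{for all }j,
\end{equation}
then $\sum_iS_i(x_i-x_i')$ decays geometrically, and the network is incrementally globally asymptotically stable ($\delta$-GAS) \citep[Thm.~6.1]{zaker}. We use none of the sampling-based results of that paper.

\subsection{Basis Functions, Cancellation and Loss}

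\begin{definition}
The set $\cG_n$ of \emph{geometric means} consists of the functions
\[
G=\prod_{k=1}^LQ_{P_k}^{a_k},\qquad L\ge1,\quad P_k\succ0,\quad a_k>0,\quad\sum_ka_k=1 .
\]
We call $G$ \emph{normalized} if every $P_k$ has trace one. The \emph{basis functions} are the geometric means and the functions $\|e\|_{2d}^2$, $d=2,3,\dots$. For $B\ge1$, the set $\cC_n(B)$ consists of those $S\in\cH_n$ that are finite linear combinations of basis functions with \emph{cancellation} at most $B$:
\begin{equation}\label{eq:cancel}
S=\sum_iq_i\varphi_i,\qquad\sum_i|q_i|\varphi_i(e)\le B\,S(e)\quad\text{for all }e.
\end{equation}
\end{definition}

Every geometric mean is a positive multiple of a normalized one, and $\cG_n\subset\cC_n(1)\subset\cC_n(B)$.

\begin{remark}\label{rem:noise}
In the noisy program of \citet{zaker}, the noise bound is multiplied by a variable $\hat L\ge\sum_i|q_i|\bar L_i$, where $\bar L_i=\max_{\|e\|=1}\|\nabla\varphi_i(e)\|$. Euler's identity gives $|\varphi_i(e)|\le\bar L_i\|e\|^2/2$. A quadratic $\varphi_i$ that is not positive definite is the difference of the geometric means $\varphi_i+\bar L_i\|e\|^2$ and $\bar L_i\|e\|^2$. Hence any certificate built from their three families lies in $\cC_n(3\hat L/\underline\alpha)$. Our lower bounds on $B$ are therefore lower bounds on this noise multiplier.\hfill$\square$
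\end{remark}

\begin{definition}
Let $\cC\subseteq\cH_n$ be closed under positive scaling. For a Lipschitz map $f:\R^n\to\R^n$, homogeneous of degree one, let $\gamma_\cC(f)$ be the infimum of $\gamma$ over its certificates in $\cC$, and put $\gamma_*:=\gamma_{\cH_n}$. The \emph{loss} $\kappa(\cC)$ is the infimum of all $\kappa$ such that $\gamma_\cC(f)\le\kappa\gamma_*(f)$ for every such $f$. The family $\cC$ is \emph{complete} if $\gamma_*(f)<1$ always implies $\gamma_\cC(f)<1$.
\end{definition}

Since $\gamma_\cC(\lambda f)=\lambda^2\gamma_\cC(f)$ for $\lambda>0$, a family is complete if and only if its loss is one.

\section{Certificates and Norms}

We first reduce the loss to an approximation problem. For a norm $N$ on $\R^n$, let
\[
\dist(N,\cC):=\inf\{\kappa:\ N^2\le S\le\kappa N^2\text{ for some }S\in\cC\}.
\]
The next two lemmas adapt to a single nonlinear map two devices that are familiar for sets of matrices, namely convexification and testing with rank-one contractions.

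\begin{lemma}\label{lem:convex}
If $f$ has a certificate with constants $(\underline\alpha,\overline\alpha,\gamma,\rho)$, then the square of some norm $N$ is a certificate with the same constants. Any $S'\in\cH_n$ with $N^2\le S'\le\kappa N^2$ is then a certificate with constants $(\underline\alpha,\kappa\overline\alpha,\kappa\gamma,\kappa\rho)$.
\end{lemma}
\begin{proof}
Let $S$ be the certificate. Exchanging primed and unprimed variables shows that $S(-e)$ is also one, so after averaging we may assume that $S$ is even. By \eqref{eq:bounds} and \eqref{eq:decay}, $f$ is Lipschitz. At a point where it has a Jacobian $[A\ \,F]$, homogeneity of $S$ turns \eqref{eq:decay} into
\begin{equation}\label{eq:jac}
S(Ae+Fv)\le\gamma S(e)+\rho\|v\|^2\qquad\text{for all }e,v.
\end{equation}
The convex envelope $\check S$ of $S$ is even, is homogeneous of degree two and satisfies \eqref{eq:bounds}. It is therefore the square of a norm. If $e=\sum_kt_ke_k$ is a convex combination, then
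\[
\check S(Ae+Fv)\le\sum_kt_kS(Ae_k+Fv)\le\gamma\sum_kt_kS(e_k)+\rho\|v\|^2 .
\]
Taking the infimum shows that $\check S$ satisfies \eqref{eq:jac}.

Fix $(e,v)$. For almost every $(x',w')$, the map $f$ is differentiable at almost every point of the segment from $(x',w')$ to $(x'+e,w'+v)$. Its increment is the average of $Ae+Fv$ along this segment, so Jensen's inequality gives \eqref{eq:decay} for $\check S$. Continuity extends this to all $(x',w')$. The last claim follows by using $S'\le\kappa N^2$ on the left of \eqref{eq:decay} and $N^2\le S'$ on the right.
\end{proof}

\begin{lemma}\label{lem:realize}
For every norm $N$ on $\R^n$, $n\ge3$, there is a map $f_N$, homogeneous of degree one and $1$-Lipschitz with respect to $N$, such that $\gamma_\cC(f_N)=\dist(N,\cC)$ for every $\cC$. In particular, $\gamma_*(f_N)=1$.
\end{lemma}
\begin{proof}
Choose a sequence $(u_j,v_j)$ that is dense in the product of the unit spheres of the dual norm and of $N$, with no $u_j$ parallel to the first axis. Since $n\ge3$, the function $x_1/\|x\|$ takes all sufficiently small values on $u_j^\perp\setminus\{0\}$. So there is a decreasing sequence $t_j>0$ such that each of the disjoint open cones $K_j=\{x:t_{j+1}\|x\|<x_1<t_j\|x\|\}$ meets $u_j^\perp$.

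Let $r_j(x)$ be the $N$-distance from $x$ to the complement of $K_j$, and set
\[
g_j(x):=\max\big\{-r_j(x),\min\{u_j^\top x,r_j(x)\}\big\},\qquad f_N(x):=\sum_jg_j(x)v_j .
\]
Each $g_j$ is homogeneous, is $1$-Lipschitz for $N$ and vanishes off $K_j$. If $x\in K_i$ and $x'\in K_j$ with $i\ne j$, the segment between them contains a point $z$ in neither cone. Then $N(f_N(x)-f_N(x'))\le N(x-z)+N(z-x')=N(x-x')$. In all other cases at most one summand is involved. Hence $f_N$ is $1$-Lipschitz, which gives $\gamma_\cC(f_N)\le\dist(N,\cC)$.

Near a point of $K_j\cap u_j^\perp$ we have $f_N(x)=v_ju_j^\top x$. A certificate $S$ with factor $\gamma$ therefore satisfies $(u_j^\top e)^2S(v_j)\le\gamma S(e)$ whenever $u_j^\top e>0$. By density, $S(v)\le\gamma S(e)$ whenever $N(v)=N(e)=1$. So a multiple of $S$ lies between $N^2$ and $\gamma N^2$.
\end{proof}

The lemmas give $\kappa(\cC)\le\sup_N\dist(N,\cC)$, with equality for $n\ge3$. Restriction to a coordinate subspace preserves the basis functions and \eqref{eq:cancel}, and every norm on the subspace extends to the whole space. Thus these suprema are nondecreasing in $n$, for both $\cG_n$ and $\cC_n(B)$. John's ellipsoid theorem gives
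\begin{equation}\label{eq:john}
1\le\kappa(\cC_n(B))\le\kappa(\cG_n)\le n .
\end{equation}

\begin{theorem}\label{thm:three}
If $n\le3$, then $\kappa(\cG_n)=\kappa(\cC_n(B))=1$ for all $B\ge1$. If a network with all $n_i\le3$ has certificates satisfying \eqref{eq:sg}, then it has such certificates each of which is a single geometric mean.
\end{theorem}
\begin{proof}
By \citet[Cor.~4.3 and Thm.~5.4]{kkyy}, every norm on $\R^3$ is the uniform limit on $\Sph^2$ of weighted geometric means of Euclidean norms. Hence $\dist(N,\cG_n)=1$ for all norms when $n\le3$, which proves the first claim. By Lemma~\ref{lem:convex}, each $S_i$ can be replaced by a geometric mean at the cost of multiplying $\gamma_i$ and $\rho_i$ by a factor arbitrarily close to one. This preserves the strict inequalities \eqref{eq:sg}.
\end{proof}

\section{Incompleteness from Dimension Four}

We construct a linear functional that is large on the square of a norm on $\R^4$ and small on every basis function. Signed bumps on convex functions go back to entropy estimates such as that of \citet{bronshtein}. Testing bounded combinations against random signs is standard in learning theory \citep{bartlett}. The new ingredient is the arrangement of the bumps, which lie on thin plates tangent to a contact structure.

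Let $m$ be an integer larger than a suitable absolute constant, and set
\[
\ell:=m^{-3/2},\qquad b:=\ell/m,\qquad h:=\ell/m^2,\qquad\text{so that}\quad b^2=\ell h=m^{-5}.
\]
Let $J$ be an orthogonal skew-symmetric $4\times4$ matrix. Let $\mathcal Z$ be a maximal $20\ell$-separated subset of the cap $\{z\in\Sph^3:z_1\ge\frac12\}$. For $z\in\mathcal Z$, choose an orthonormal basis $z,z',z'',Jz$ and put
\[
X_z(y,s):=z+y_1z'+y_2z''+sJz .
\]
Cut $[0,\ell]^2$ into $m^2$ squares $R$ of side $b$, and index the pairs $(z,R)$ by $j=1,\dots,M$. Then $cm^{13/2}\le M\le Cm^{13/2}$. Define the \emph{plate} $D_j$ and its two outer layers by
\[
D_j:=X_z(R\times[-2h,2h]),\qquad D_j^+:=X_z(R\times[h,2h]),\qquad D_j^-:=X_z(R\times[-2h,-h]).
\]
The plate lies within distance $2\ell$ of $z$, and $1\le\|e\|^2\le2$ on it. For $\epsilon\in\{\pm1\}^M$, let
\[
\Lambda_j(\varphi):=\avg_{D_j^+}\varphi-\avg_{D_j^-}\varphi,\qquad\Lambda^\epsilon:=\sum_j\epsilon_j\Lambda_j .
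\]
By symmetry, $\Lambda_j(\|\cdot\|^2)=0$. Write $\partial_j$ for the derivative in the direction $Jz$. Integrating $\partial_j\varphi$ from $-s$ to $s$, and averaging over $y\in R$ and $s\in[h,2h]$, gives for smooth $\varphi$
\begin{equation}\label{eq:nu}
\Lambda_j(\varphi)=\int\partial_j\varphi\,d\nu_j ,
\end{equation}
where $\nu_j$ is a positive measure bounded by $4h$ times the uniform probability on $D_j$.

The first lemma shows that a norm can follow any pattern of signs.

\begin{lemma}\label{lem:norm}
There is an absolute constant $c_1>0$ such that, for every $\epsilon$, some norm $N_\epsilon$ satisfies $\|e\|^2\le N_\epsilon(e)^2\le2\|e\|^2$ and $\Lambda^\epsilon(N_\epsilon^2)=c_1b^2M$.
\end{lemma}
\begin{proof}
Fix a smooth $\chi:\R^3\to[0,1]$ that equals one on $[-1,1]^3$ and is supported in $(-2,2)^3$. Fix a smooth nonzero $\psi:\R^2\to[0,1]$ supported in $(0,1)^2$. With $y_R$ the lower left corner of $R$, put
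\[
\beta_z(y):=b^2\sum_R\epsilon_{(z,R)}\,\psi\Big(\frac{y-y_R}b\Big),\qquad
g_z(y,s):=\chi\Big(\frac y\ell,\frac s\ell\Big)\big(\ell s+\beta_z(y)\big).
\]
On $[-2\ell,2\ell]^3$, the function $\ell s+\beta_z$, its gradient and its Hessian are bounded by $C\ell^2$, $C\ell$ and $C$, respectively. Hence all derivatives of $g_z$ of order at most two are bounded by $C$.

Set $H(tX_z(y,s)):=t^2g_z(y,s)$ for $t\in\R$ and $(y,s)\in[-2\ell,2\ell]^3$, and $H:=0$ elsewhere. The double cones belonging to different $z$ meet only at the origin, so $H$ is well defined. It is even, homogeneous of degree two and smooth off the origin. Moreover, $|H(e)|\le C_0\|e\|^2$ and $\|\nabla^2H\|\le C_0$ for an absolute constant $C_0$. Both functions $\|e\|^2\pm H(e)/C_0$ are therefore convex, and so is their maximum
\[
N_\epsilon(e)^2:=\|e\|^2+|H(e)|/C_0 .
\]
Thus $N_\epsilon$ is a norm with the stated bounds.

On the plates, $\chi=1$ and $|\beta_z|\le b^2=\ell h$. For $s\in[h,2h]$ this gives $|g_z(y,s)|-|g_z(y,-s)|=2\beta_z(y)$. Hence $\Lambda_j(N_\epsilon^2)=c_1b^2\epsilon_j$ with $c_1=2C_0^{-1}\int\psi$.
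\end{proof}

The logarithm of a quadratic form can vary quickly only near a hyperplane. The next lemma bounds how strongly one hyperplane can interact with the plates.

\begin{lemma}\label{lem:incidence}
For $\theta\in\Sph^3$, let $\omega_j:=\max_{e\in D_j}|\theta^\top e|$. Then
\begin{equation}\label{eq:incidence}
\omega_j\ge h\quad\text{for all }j,\qquad\sum_j(h/\omega_j)^2\le Cm^2\log m .
\end{equation}
Moreover, every nonincreasing function $\phi\ge0$ on $(0,\infty)$ satisfies
\begin{equation}\label{eq:smallball}
\avg_{e\in D_j}\phi(|\theta^\top e|)\le\frac{12}{\omega_j}\int_0^2\phi(t)\,dt .
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta_0,\dots,\theta_3$ be the coordinates of $\theta$ in the basis $z,z',z'',Jz$, and let $o_j$ be the center of $D_j$. Then
\[
\omega_j=|\theta^\top o_j|+V,\qquad V:=\tfrac b2|\theta_1|+\tfrac b2|\theta_2|+2h|\theta_3| .
\]
If $|\theta_0|\ge\frac12$, then $\omega_j\ge\frac12-2\ell\ge h$. Otherwise $V\ge2h(|\theta_1|+|\theta_2|+|\theta_3|)\ge h$.

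For $e$ uniform on $D_j$, the variable $\theta^\top(e-o_j)$ is a sum of three independent uniform variables whose half-widths add up to $V$. If $V\ge\omega_j/4$, its density is at most $6/\omega_j$. Otherwise $|\theta^\top e|\ge\omega_j-2V\ge\omega_j/2$ on $D_j$. In both cases $|\theta^\top e|\le t$ has probability at most $12t/\omega_j$. Since $|\theta^\top e|\le2$, integration over the level sets of $\phi$ gives \eqref{eq:smallball}.

It remains to bound the sum. Let $r_z$ be the distance from $z$ to the line $\R J\theta$. Skew-symmetry gives $z^\top J\theta=-\theta_3$, whence
\begin{equation}\label{eq:contact}
r_z^2=1-\theta_3^2=\theta_0^2+\theta_1^2+\theta_2^2 .
\end{equation}
The caps of radius $\ell$ around the points of $\mathcal Z$ are disjoint. Comparing their volumes with those of bands on $\Sph^3$, and using $J\theta\perp\theta$, gives for $k\ge0$ and $r\ge\ell$
\begin{equation}\label{eq:count}
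\#\{z:k\ell\le|\theta_0|\le(k+1)\ell\}\le C\ell^{-2},\qquad
\#\{z:|\theta_0|<4\ell,\ r_z\le r\}\le Cr^2\ell^{-2}.
\end{equation}
We split $\mathcal Z$ into three groups.

(a) If $|\theta_0|\ge4\ell$, then $\omega_j\ge|\theta_0|/2$ for all $m^2$ plates at $z$. By \eqref{eq:count}, these points contribute at most $Cm^2h^2\ell^{-2}\sum_{k\ge4}(k\ell)^{-2}\le Cm$.

(b) At most $C$ points have $|\theta_0|<4\ell$ and $r_z\le8\ell$. Since $\omega_j\ge h$, they contribute at most $Cm^2$.

(c) Let $|\theta_0|<4\ell$ and $r_z>8\ell$. By \eqref{eq:contact}, one of $|\theta_1|,|\theta_2|$, say the first, is at least $r_z/2$. Along each of the $m$ rows of squares in the direction $y_1$, the numbers $\theta^\top o_j$ form an arithmetic progression with step $\Delta=b|\theta_1|$, and $\omega_j\ge|\theta^\top o_j|+\Delta/2$. The sum of $\omega_j^{-2}$ over a row is thus at most $C\Delta^{-2}$. So $z$ contributes at most $Cmh^2/(br_z)^2=C/(mr_z^2)$. By \eqref{eq:count}, each dyadic range of $r_z$ contributes at most $C/(m\ell^2)=Cm^2$, and there are at most $C\log m$ such ranges.
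\end{proof}

We now show that no basis function follows a random pattern of signs.

\begin{lemma}\label{lem:rad}
Let $\mathcal D$ consist of the normalized geometric means on $\R^4$ and the functions $\|e\|_{2d}^2$. For independent uniform signs,
\[
\E\sup_{\varphi\in\mathcal D}|\Lambda^\epsilon(\varphi)|\le Cm\log^3m .
\]
\end{lemma}
\begin{proof}
The functional $\Lambda^\epsilon$ vanishes on $\|e\|^2/4\in\mathcal D$, and $-\epsilon$ has the same law as $\epsilon$. So it suffices to prove the bound without the absolute value.

\emph{Step 1: reduction to finitely many quadratic forms.} Put $\eta:=m^{-20}$. Take an $\eta$-net, in operator norm, of the positive semidefinite matrices of trace one, and add $2\eta I$ to each of its elements. This gives a set $\mathcal P$ with $\log|\mathcal P|\le C\log m$. Every $P\succeq0$ of trace one has some $P'\in\mathcal P$ with $P\preceq P'\preceq P+3\eta I$. It also satisfies $Q_P(e)\ge(\theta^\top e)^2/4$ for a leading unit eigenvector $\theta$.

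Let $\cG'$ be the set of geometric means whose matrices lie in $\mathcal P$. On the plates, its members take values in $[\eta,4]$. Given a normalized $G$, replace each $P_k$ by $P_k'$ to obtain $G'\in\cG'$. On the plates,
\[
0\le G'-G\le G'\log\frac{G'}G\le4\sum_ka_k\log\Big(1+\frac{24\eta}{(\theta_k^\top e)^2}\Big).
\]
We use the identity
\begin{equation}\label{eq:integral}
\int_0^\infty\log(1+a/t^2)\,dt=\pi\sqrt a,\qquad a>0 .
\end{equation}
Each $D_j^\pm$ is a quarter of $D_j$, so \eqref{eq:smallball} yields $\sum_j|\Lambda_j(G'-G)|\le CM\sqrt\eta/h\le C$. We may therefore replace the normalized geometric means by $\cG'$.

\emph{Step 2: one quadratic form.} For $P\in\mathcal P$, put $w_j(P):=\int|\partial_j\log Q_P|\,d\nu_j$. There is a unit vector $\theta$ with $Q_P(e)\ge(\theta^\top e)^2/4+\eta$ on the plates. By the Cauchy--Schwarz inequality for $P$,
\[
|\partial_j\log Q_P(e)|\le2\sqrt{Q_P(Jz)/Q_P(e)}\le\frac C{|\theta^\top e|+\sqrt\eta}.
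\]
Now \eqref{eq:smallball} gives $w_j(P)\le C(h/\omega_j)\log m$, and \eqref{eq:incidence} gives
\begin{equation}\label{eq:W}
\Big(\sum_jw_j(P)^2\Big)^{1/2}\le W:=Cm\log^{3/2}m .
\end{equation}

\emph{Step 3: geometric means.} For $P\in\mathcal P$, define
\[
Z_P:=\sup_{G\in\cG'}\sum_j\epsilon_j\int G\,\partial_j\log Q_P\,d\nu_j .
\]
Since $\partial_jG=\sum_ka_k\,G\,\partial_j\log Q_{P_k}$, identity \eqref{eq:nu} shows that $\sup_{G\in\cG'}\Lambda^\epsilon(G)\le\max_{P\in\mathcal P}Z_P$.

Fix $P$, write $w_j=w_j(P)$, and omit the indices with $w_j=0$. Let $Y_j$ be independent points with laws $|\partial_j\log Q_P|\,\nu_j/w_j$, and let $\varsigma_j$ be the sign of $\partial_j\log Q_P(Y_j)$. The $j$-th integral in $Z_P$ equals $w_j\E[\varsigma_jG(Y_j)]$. Given the $Y_j$, the products $\epsilon_j\varsigma_j$ are independent uniform signs. Hence
\begin{align*}
\E Z_P&\le\E\sup_{G\in\cG'}\sum_j\epsilon_jw_jG(Y_j)
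\le4\,\E\sup_{G\in\cG'}\sum_j\epsilon_jw_j\log G(Y_j)\\
&=4\,\E\max_{P'\in\mathcal P}\sum_j\epsilon_jw_j\log Q_{P'}(Y_j)\le CW\log^{3/2}m .
\end{align*}
The first inequality is Jensen's. The second is (P1) with $\phi_j(t)=w_j\min\{\exp(t/w_j),4\}$. The equality holds because the functions $\log G$ form the convex hull of the functions $\log Q_{P'}$. The last inequality follows from (P2), \eqref{eq:W} and $|\log Q_{P'}(Y_j)|\le C\log m$.

Flipping $\epsilon_j$ changes $Z_P$ by at most $8w_j(P)$. A second use of (P2) gives $\E\max_PZ_P\le CW\log^{3/2}m\le Cm\log^3m$.

\emph{Step 4: even norms.} The gradients of the functions $\|e\|_{2d}^2$ are bounded by $C$ on the plates, so $|\Lambda_j(\|\cdot\|_{2d}^2)|\le Ch$. For $d\ge M$, these functions differ from $\|e\|_{2M}^2$ by at most $C/M$ there. By (P2), their expected supremum is at most $C+Ch\sqrt{M\log M}\le C$.
\end{proof}

We can now prove the main result.

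\begin{theorem}\label{thm:four}
There is an absolute constant $c>0$ such that, for all $n\ge4$ and $B\ge1$,
\[
\kappa(\cC_n(B))\ge1+cB^{-11}.
\]
Consequently, $\cC_n(B)$ is complete if and only if $n\le3$. Moreover, for all $n\ge4$ and $B\ge1$ there is an $n$-dimensional Lipschitz homogeneous subsystem with no $\delta$-ISS Lyapunov function in $\cC_n(B)$, although every ring of its copies has certificates satisfying \eqref{eq:sg}.
\end{theorem}
\begin{proof}
For the inequality it suffices to take $n=4$. By Lemma~\ref{lem:rad}, we can fix signs with $|\Lambda^\epsilon(\varphi)|\le Cm\log^3m$ for all $\varphi\in\mathcal D$. Put $\tau:=c_1b^2/8$, and suppose that $N_\epsilon^2\le S\le(1+\tau)N_\epsilon^2$ for some $S\in\cC_4(B)$. On the plates $0\le S-N_\epsilon^2\le4\tau$, so Lemma~\ref{lem:norm} gives
\begin{equation}\label{eq:signal}
\Lambda^\epsilon(S)\ge(c_1b^2-4\tau)M\ge cm^{3/2}.
\end{equation}

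Write $S$ as in \eqref{eq:cancel}, with all $\varphi_i\in\mathcal D$. Every member of $\mathcal D$ has average at least $c$ on $\Sph^3$. Indeed, $\|e\|_{2d}^2\ge\frac14$ there. A trace-one form is a convex combination of forms $(\theta^\top e)^2$ with $\|\theta\|=1$, so two uses of Jensen's inequality give $\avg G\ge\exp(\avg\log e_1^2)>0$. Averaging \eqref{eq:cancel} over $\Sph^3$, where $S\le4$, we obtain $\sum_i|q_i|\le CB$.

Hence $\Lambda^\epsilon(S)\le CBm\log^3m$, and \eqref{eq:signal} forces $B\ge cm^{1/2}/\log^3m\ge cm^{5/11}$. This fails for $m=\lceil C_2B^{11/5}\rceil$ if the absolute constant $C_2$ is large. For that $m$,
\[
\dist(N_\epsilon,\cC_4(B))\ge1+c_1m^{-5}/8\ge1+cB^{-11}.
\]
Lemma~\ref{lem:realize} gives the inequality, and Theorem~\ref{thm:three} completes the equivalence.

For the last claim, take a norm $N$ on $\R^n$ and $\lambda\in(0,1)$ with $\lambda^2\dist(N,\cC_n(B))>1$. Let $f(x,w):=\lambda f_N(x)+tw$ with $0<t\le1-\lambda$. Setting $w=w'$ in \eqref{eq:decay} shows that every certificate in $\cC_n(B)$ has $\gamma>1$. By convexity, $N^2$ is a certificate with $\gamma=\lambda$ and $\rho=t\overline\alpha$. For small $t$ it satisfies \eqref{eq:sg} on every ring $w_i=x_{i-1}$.
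\end{proof}

\begin{remark}
The limits of the functions $\sqrt G$, $G\in\cG_n$, are the gauges that \citet{kkyy} call embeddable in $L_0$. In that language, the case $B=1$ gives a norm on $\R^4$ whose square is not a limit of sums of squares of such gauges. Their Theorem~4.4 is the corresponding statement for one summand.\hfill$\square$
\end{remark}

\section{Completeness under Unbounded Cancellation}

The bound on the cancellation cannot be dropped from Theorem~\ref{thm:four}. This follows from the classical inversion of the cosine transform, used here much as in \citet{bach}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that $\kappa(\cC_n(B))\le1+\tau$ whenever $n\ge4$, $0<\tau\le1$ and $B\ge(Cn^2/\tau)^{n+2}$.
\end{theorem}
\begin{proof}
We approximate a given $N^2$ using only geometric means. These are invariant under linear changes of variables, so by John's theorem we may assume $\|e\|^2\le N(e)^2\le n\|e\|^2$. Then $N^2$ is $2n$-Lipschitz on $\Sph^{n-1}$. An $L$-Lipschitz function on $\Sph^{n-1}$ is within $CLn/k$ of a polynomial of degree at most $k$ \citep{newman}. Taking even parts, we find an even polynomial $F$ of degree at most $2k$, with $k\le Cn^2/\tau$, such that $|F-N^2|\le\tau/8$ on the sphere.

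The transform $Tg(e):=\avg_{\theta\in\Sph^{n-1}}|\theta^\top e|\,g(\theta)$ multiplies spherical harmonics of degree $2i$ by $\lambda_i$, where $\lambda_0=\avg|\theta_1|\ge1/n$ and $\lambda_{i+1}=-\frac{2i-1}{2i+n+1}\lambda_i$ \citep[Sec.~3.4]{groemer}. For $i\le k$,
\[
|\lambda_i|^{-1}\le n(n+1)\prod_{j=1}^{k-1}\Big(1+\frac{n+2}{2j-1}\Big)\le n(n+1)(3k)^{n+2}.
\]
Since $|F|\le n+1$, Parseval's identity gives $F=Tg$ with $\avg|g|\le(\avg g^2)^{1/2}\le(Cn^2/\tau)^{n+2}$.

Approximate $\|e\|\,Tg(e)$ by a Riemann sum $\sum_iq_i\|e\|\,|\theta_i^\top e|$ with $\sum_i|q_i|\le\avg|g|$. Then replace $\|e\|\,|\theta_i^\top e|$ by the geometric mean $\|e\|\big((\theta_i^\top e)^2+\eta\|e\|^2\big)^{1/2}\le2\|e\|^2$, with $\eta>0$ small. This gives $S$ with $|S-N^2|\le\frac\tau4N^2$ and cancellation at most $3\avg|g|$. Finally, $(1+\tau/4)/(1-\tau/4)\le1+\tau$.
\end{proof}

Together with Theorem~\ref{thm:four} and \eqref{eq:john}, this places the loss in dimension four between two powers of $B$:
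\begin{equation}\label{eq:twosided}
cB^{-11}\le\kappa(\cC_4(B))-1\le CB^{-1/6}.
\end{equation}

\section{Loss for High-Dimensional Subsystems}

For large $n$, we split a set of nearly orthogonal vectors at random into two halves, a device used for subspaces of $L_1$ by \citet{talagrand}. A norm separates the halves by a large factor, but no basis function does.

\begin{lemma}\label{lem:frame}
Let $M\ge n\ge4$, $\mu\ge\sqrt n$ and $K\ge1$, and suppose that $r:=(Kn\log n/M)^{1/2}\le1$. Let $v_1,\dots,v_{2M}\in\R^n$ satisfy $\|v_j\|^2=n$ and $|v_i^\top v_j|\le\mu$ for $i\ne j$. With a suitable absolute constant $C$ and $A:=(n/\mu)^2(1+C/\sqrt{\log M})^{-1}$, the following hold.
\begin{itemize}
\item[(a)] If $\avg_j(\theta^\top v_j)^2\le K$ for all unit $\theta$, then $\kappa(\cG_n)\ge A\exp(-Cr^{1/3}\log M)$.
\item[(b)] If $v_j\in\{\pm1\}^n$ and $\avg_j(\theta^\top v_j)^4\le K^2$ for all unit $\theta$, then
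\[
\kappa(\cC_n(B))\ge A\big(1+CBKr^{1/6}\log^3M\big)^{-1}.
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $\sigma:=1/\log M$ and $Y_j:=v_j+\sigma\xi_j$, where the $\xi_j$ are independent and uniform on $\sqrt n\,\Sph^{n-1}$. For unit $\theta$, the variable $\theta^\top\xi_j$ has variance one, fourth moment at most $3$ and density at most $\frac12$, and it is sub-Gaussian with an absolute constant. Let $\epsilon_1,\dots,\epsilon_M$ be independent uniform signs, and put $\epsilon_{M+j}:=-\epsilon_j$. Given the signs, define
\[
\langle\varphi\rangle_\pm:=\frac1M\sum_{j:\,\epsilon_j=\pm1}\E\varphi(Y_j),\qquad
\Lambda(\varphi):=\langle\varphi\rangle_+-\langle\varphi\rangle_-,\qquad
N(e):=\max\Big\{\|e\|,\max_{j:\,\epsilon_j=1}|v_j^\top e|\Big\}.
\]
If $\epsilon_j=1$, then $N(Y_j)\ge(1-\sigma)n$. If $\epsilon_j=-1$, then $N(v_j)\le\mu$ and $\E N(\xi_j)^2\le Cn\log M$, so $\E N(Y_j)^2\le\mu^2(1+C\sigma\sqrt{\log M})^2$. By Jensen's inequality, every $S$ with $N^2\le S\le\kappa N^2$ therefore satisfies
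\begin{equation}\label{eq:gap}
\exp\Lambda(\log S)\ge A/\kappa\qquad\text{and}\qquad\langle S\rangle_+/\langle S\rangle_-\ge A/\kappa .
\end{equation}

(a) For a class $\mathcal F$ of functions, let $\mathcal R(\mathcal F)$ be the sum of $\E\sup_{\varphi\in\mathcal F}\frac1M\sum_{j\in I}\epsilon_j\varphi(Y_j)$ over $I=\{1,\dots,M\}$ and $I=\{M+1,\dots,2M\}$. The signs are independent within each $I$, and $\E\sup_{\mathcal F}\Lambda\le\mathcal R(\mathcal F)$ by Jensen's inequality.

Apply (P3) to the matrices $\epsilon_jY_jY_j^\top$, $j\in I$, with $L=4n$ and $v\le12nMK$. It shows that the trace-one positive semidefinite forms have $\mathcal R\le Cr$. For a normalized $G$ and $\eta>0$, put $G_\eta:=\prod_k(Q_{P_k}+\eta)^{a_k}$. By (P1), and because convex hulls do not change $\mathcal R$,
\begin{equation}\label{eq:Rlog}
\mathcal R(\{\log G_\eta\})\le Cr/\eta .
\end{equation}
The function $t\mapsto\log(1+\eta/t)$ is convex, and each $Q_{P_k}$ is a convex combination of forms $(\theta^\top e)^2$ with $\|\theta\|=1$. The density of $\theta^\top Y_j$ is at most $1/(2\sigma)$. So \eqref{eq:integral} gives
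\begin{equation}\label{eq:reg}
0\le\E\big[\log G_\eta(Y_j)-\log G(Y_j)\big]\le\pi\sqrt\eta/\sigma .
\end{equation}
With $\eta=r^{2/3}$, we obtain $\E\sup_G\Lambda(\log G)\le\Delta:=Cr^{1/3}\log M$. Fix signs for which the supremum is at most $\Delta$. Since $\Lambda(\log G)$ is unchanged when $G$ is scaled, \eqref{eq:gap} proves (a).

(b) The moment assumption implies the one in (a), so \eqref{eq:Rlog} and \eqref{eq:reg} still hold. For normalized $G$, the inequality $G\le\sum_ka_kQ_{P_k}$ and convexity give $\langle G^2\rangle_+\le CK^2$. For $T>0$, we have $G\le\min\{G,T\}+G^2/T$, and $t\mapsto\min\{\exp t,T\}$ is $T$-Lipschitz. Hence, by \eqref{eq:reg},
\[
\Lambda(G)\le\Lambda(\min\{G_\eta,T\})+T\pi\sqrt\eta/\sigma+CK^2/T .
\]
Take $\eta=r^{2/3}$ and $T=K/\sqrt\Delta$. Then (P1) and \eqref{eq:Rlog} yield $\E\sup_G\Lambda(G)\le CK\sqrt\Delta$.

The $v_j$ are sign vectors, and the law of $\xi_j$ is invariant under sign changes of the coordinates. So $\Lambda$ vanishes on $\|e\|^2$ and on every $\|e\|_{2d}^2$. As in Lemma~\ref{lem:rad}, we can thus fix signs with $|\Lambda(G)|\le CK\sqrt\Delta$ for all normalized $G$. Applying \eqref{eq:reg} with $\eta=\sigma^2$ gives $\langle G\rangle_-\ge\exp\langle\log G\rangle_-\ge c\sigma^2$. Therefore every basis function satisfies $|\Lambda(\varphi)|\le CK\sqrt\Delta\,\sigma^{-2}\langle\varphi\rangle_-$. By \eqref{eq:cancel}, every $S\in\cC_n(B)$ satisfies $\Lambda(S)\le CBK\sqrt\Delta\,\sigma^{-2}\langle S\rangle_-$, and \eqref{eq:gap} proves (b).
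\end{proof}

\begin{theorem}\label{thm:high}
The losses satisfy:
\begin{itemize}
\item[(i)] $\kappa(\cG_n)/n\to1$ as $n\to\infty$;
\item[(ii)] $\kappa(\cC_n(n^{1/13}))/n\to1$ as $n\to\infty$ along the powers of four;
\item[(iii)] $\kappa(\cC_n(B))\ge cn/\log(nB)$ for all $n\ge4$ and $B\ge1$.
\end{itemize}
\end{theorem}
\begin{proof}
In view of \eqref{eq:john}, only lower bounds are needed.

(i) Let $n=p^2$ with $p$ a large prime, and let $\mu:=p^2/(p-1)$. We use a variant of a construction of \citet{wocjan}. Index the coordinates by $(x,y)\in\mathbb F_p^2$. For $(a,a',s)\in\mathbb F_p^3$, take the vector that equals $\sqrt\mu\,\big(\frac{x-s}p\big)$ on the line $y=ax+a'$ and vanishes elsewhere, where $\big(\frac\cdot p\big)$ is the Legendre symbol.

The $p$ vectors on one line have Gram matrix $\mu(pI-\mathbf 1\mathbf 1^\top)$, and distinct lines share at most one point. So all squared lengths equal $n$, and all other inner products are at most $\mu$ in modulus. For a fixed slope $a$, the Gram matrix is block diagonal with norm $\mu p$. Hence $\sum_j(\theta^\top v_j)^2\le\mu p^2\le2(p^3-1)$ for unit $\theta$.

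After discarding one vector, Lemma~\ref{lem:frame}(a) applies with $2M=p^3-1$, $K=2$ and $r^2\le C\log p/p$. It gives $\kappa(\cG_{p^2})\ge(1-o(1))p^2$. The claim follows because the loss is nondecreasing in $n$ and the ratio of consecutive primes tends to one.

(ii) For $n=4^t\ge16$, the Kerdock code provides $n/2$ orthogonal bases of $\R^n$ made of sign vectors, with inner products $\pm\sqrt n$ between different bases \citep{calderbank}. For each basis, consider the space of traceless matrices that are diagonal in it. It is spanned by the matrices $v_jv_j^\top-I$, so these $n/2$ spaces are mutually orthogonal. Bessel's inequality for $\theta\theta^\top$ gives
\[
n^{-2}\sum_j(\theta^\top v_j)^4-\tfrac12\le1 .
\]
Thus Lemma~\ref{lem:frame}(b) applies for large $n$, with $2M=n^2/2$, $\mu=\sqrt n$, $K^2=3$ and $r^2\le C\log n/n$. For $B=n^{1/13}$ we have $BKr^{1/6}\log^3M\to0$.

(iii) Let $M=\lceil(nB)^{20}\rceil$. By Hoeffding's inequality and a union bound, there are $2M$ sign vectors whose pairwise inner products are at most $\mu=C\sqrt{n\log M}$ in modulus. Lemma~\ref{lem:frame}(b) applies with $K=n$, and $BKr^{1/6}\log^3M\le(nB)^{-5/12}\log^3M\le C$.
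\end{proof}

\section{Case Study: A Ring of Four-Dimensional Subsystems}

The systems of Theorem~\ref{thm:four} come from a random construction. For a single geometric mean, the failure can be seen explicitly and with a sizable margin. Write $x=(t,y)\in\R\times\R^3$, and let
\[
g(t,y):=\frac{|t|}{|t|+\|y\|}\,(\|y\|,y),\qquad g(0):=0,\qquad N(t,y):=\max\{|t|,\|y\|\}.
\]
Consider the ring
\[
x_i^+=0.95\,g(x_i)+0.01\,x_{i-1},\qquad i=1,\dots,\mathcal M,\quad x_0=x_{\mathcal M}.
\]

\subsection{The Ring Is $\delta$-GAS}

Let $t>0$ and $y\ne0$, and put $u:=t/(t+\|y\|)$ and $\hat y:=y/\|y\|$. The derivative of $g$ in the direction $(\dot t,\dot y)$ is $(\zeta,\zeta\hat y+u\dot y_\perp)$, where $\zeta=(1-u)^2\dot t+u^2\hat y^\top\dot y$ and $\dot y_\perp$ is the part of $\dot y$ orthogonal to $y$. If $N(\dot t,\dot y)\le1$, both components have norm at most $(1-u)^2+u\le1$. Since $g$ is continuous and even in $t$, it is $1$-Lipschitz for $N$.

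By convexity, $N^2$ is a certificate for each subsystem with $\underline\alpha=\frac12$, $\overline\alpha=1$, $\gamma=0.95$ and $\rho=0.01$. Condition \eqref{eq:sg} reads $0.97<1$, so the ring is $\delta$-GAS for every $\mathcal M$.

\subsection{No Geometric Mean Certifies a Subsystem}

Let $y$ be uniform on $\Sph^2$, and let $\vartheta:=\exp(-2)$. We claim that every $G\in\cG_4$ satisfies
\begin{equation}\label{eq:cyl}
\E\log G(1,y)\ge\vartheta+\vartheta\log G(1,0)+(1-\vartheta)\,\E\log G(0,y).
\end{equation}
This inequality is preserved under averaging of $\log G$ and under adding constants to it. Up to a constant, $\log Q_P(e)$ is the mean of $\log(\theta^\top e)^2$ over centered Gaussian $\theta$ with covariance $P$. By scaling and rotation, it therefore suffices to treat $G(t,y)=(at+y_1)^2$ with $a>0$.

The coordinate $y_1$ is uniform on $[-1,1]$, so $\E\log(a+y_1)^2=\Psi(a)-2$, where
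\[
\Psi(a):=(1+a)\log(1+a)+(1-a)\log|1-a| .
\]
Thus \eqref{eq:cyl} becomes $\Psi(a)\ge\vartheta(1+\log(a^2/\vartheta))$. For $a\le1$, this follows from $\Psi(a)\ge a^2$ and $s\ge1+\log s$. It persists for $a>1$ because $\Psi'(a)=\log\frac{a+1}{a-1}\ge2/a$ there.

For unit $y$ and $s>0$, we have
\[
g(s,y)-g(0,y)=g(1,sy)-g(1,0)=\frac s{1+s}\,(1,y).
\]
Suppose that $G$ is a certificate for a subsystem, with factor $\gamma$. Setting $w=w'$ and letting $s\to0$ gives $0.95^2\,G(1,y)\le\gamma\min\{G(1,0),G(0,y)\}$. By \eqref{eq:cyl}, $\gamma\ge0.95^2\exp(\vartheta)>1.03$. So no geometric mean, with any number of factors, is a $\delta$-ISS Lyapunov function. Applied to $g$ itself, the argument gives $\kappa(\cG_4)\ge\exp(\exp(-2))>1.144$.

\section{Conclusion}

Among degree-two homogeneous certificates that depend on the state difference, one geometric mean per subsystem is enough when all subsystems have at most three states. With four or more states, no fixed bound on the cancellation makes the proposed basis functions complete, however many of them are used. In high dimension, keeping the worst-case loss bounded requires exponentially large cancellation, and hence an exponentially large noise multiplier by Remark~\ref{rem:noise}. These are worst-case statements, and particular systems may be much easier to certify. The exact exponent in \eqref{eq:twosided} remains open, as does the validity of Theorem~\ref{thm:high}(ii) along all dimensions.

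\begin{thebibliography}{99}\small
\bibitem[Ahmadi and Jungers(2016)]{ahmadi} Ahmadi, A.~A. and Jungers, R.~M. (2016). Lower bounds on complexity of Lyapunov functions for switched linear systems. \emph{Nonlinear Anal. Hybrid Syst.} 21, 118--129.
\bibitem[Ando and Shih(1998)]{ando} Ando, T. and Shih, M.-H. (1998). Simultaneous contractibility. \emph{SIAM J. Matrix Anal. Appl.} 19, 487--498.
\bibitem[Angeli(2002)]{angeli} Angeli, D. (2002). A Lyapunov approach to incremental stability properties. \emph{IEEE Trans. Automat. Control} 47, 410--421.
\bibitem[Bach(2017)]{bach} Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. \emph{J. Mach. Learn. Res.} 18(19), 1--53.
\bibitem[Bartlett and Mendelson(2002)]{bartlett} Bartlett, P.~L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. \emph{J. Mach. Learn. Res.} 3, 463--482.
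\bibitem[Blanchini and Miani(1999)]{blanchini} Blanchini, F. and Miani, S. (1999). A new class of universal Lyapunov functions for the control of uncertain linear systems. \emph{IEEE Trans. Automat. Control} 44, 641--647.
\bibitem[Blondel et~al.(2005)]{bnt} Blondel, V.~D., Nesterov, Y. and Theys, J. (2005). On the accuracy of the ellipsoid norm approximation of the joint spectral radius. \emph{Linear Algebra Appl.} 394, 91--107.
\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\bibitem[Bronshtein(1976)]{bronshtein} Bronshtein, E.~M. (1976). $\varepsilon$-entropy of convex sets and functions. \emph{Siberian Math. J.} 17, 393--398.
\bibitem[Calderbank et~al.(1997)]{calderbank} Calderbank, A.~R., Cameron, P.~J., Kantor, W.~M. and Seidel, J.~J. (1997). $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proc. London Math. Soc.} 75, 436--480.
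\bibitem[Groemer(1996)]{groemer} Groemer, H. (1996). \emph{Geometric Applications of Fourier Series and Spherical Harmonics}. Cambridge University Press.
\bibitem[Kalton et~al.(2007)]{kkyy} Kalton, N.~J., Koldobsky, A., Yaskin, V. and Yaskina, M. (2007). The geometry of $L_0$. \emph{Canad. J. Math.} 59, 1029--1049. Numbering as in arXiv:math/0412371.
\bibitem[Ledoux and Talagrand(1991)]{lt} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Mason et~al.(2006)]{mbc} Mason, P., Boscain, U. and Chitour, Y. (2006). Common polynomial Lyapunov functions for linear switched systems. \emph{SIAM J. Control Optim.} 45, 226--245.
\bibitem[Mason et~al.(2023)]{mcs} Mason, P., Chitour, Y. and Sigalotti, M. (2023). On universal classes of Lyapunov functions for linear switched systems. \emph{Automatica} 155. arXiv:2208.09179.
\bibitem[Molchanov and Pyatnitskiy(1989)]{molchanov} Molchanov, A.~P. and Pyatnitskiy, Ye.~S. (1989). Criteria of asymptotic stability of differential and difference inclusions encountered in control theory. \emph{Systems Control Lett.} 13, 59--64.
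\bibitem[Newman and Shapiro(1964)]{newman} Newman, D.~J. and Shapiro, H.~S. (1964). Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, Birkh\"auser, 208--219.
\bibitem[Talagrand(1990)]{talagrand} Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.} 108, 363--369.
\bibitem[Tropp(2015)]{tropp} Tropp, J.~A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.
\bibitem[Wocjan and Beth(2005)]{wocjan} Wocjan, P. and Beth, T. (2005). New construction of mutually unbiased bases in square dimensions. \emph{Quantum Inf. Comput.} 5, 93--101.
\bibitem[Zaker et~al.(2025)]{zaker} Zaker, M., Angeli, D. and Lavaei, A. (2025). Data-driven incremental GAS certificate of nonlinear homogeneous networks: a scenario approach with noisy data. arXiv:2507.18141.
\end{thebibliography}

\end{document}
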